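# Limits of Self-Predictive Universal AI under Reflective Priors

Claude

*Autonomous unpublished manuscript*

## Abstract

Self-AIXI replaces the planning of AIXI by a greedy step against a Bayesian prediction of its own behavior. Its convergence to AIXI was derived from an unproved off-policy condition and the assumption that the agent belongs to its own policy class. Reflective oracles supply the second assumption, and they produce *reflective* priors, whose hypotheses may consult the mixtures themselves. We show that under every such prior, with geometric discounting and any fixed lookahead, convergence in expectation fails in some deterministic computable environment. This holds for the original greedy agent and for every computable nonincreasing schedule of uniform exploration. We then determine what exploration achieves on time average. With lookahead $m$ and exploration rate $t^{-\beta}$, the worst long-run gap to AIXI, over environments and events of positive probability, is exactly $\gamma^{m+\lfloor 1/\beta\rfloor}$. Slower schedules make the average gap vanish, but none gives a polynomial rate in all environments. Reflectivity cannot be dropped from the impossibility result: adding one deterministic policy to any full-support policy mixture yields, with suitable tie-breaking, a greedy agent that lies in its own class and has a summable gap.

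## 1 Introduction

A reinforcement learning agent can improve its policy by searching over future actions, or by learning to predict its own improved choices. AIXI [2], the Bayes-optimal agent for a universal mixture $\xi$ of environments, relies on search. Catt et al. [1] introduced Self-AIXI as its learning counterpart. This agent keeps a second mixture $\zeta$ over policies and chooses the action that is best if $\zeta$ acts afterwards.

The main claim of [1] is that the Bayesian value of Self-AIXI approaches that of AIXI in expectation, in every environment of the class. It rests on two assumptions. The first, a *grain of truth*, is that the agent's policy lies in the class over which $\zeta$ mixes. Wyeth et al. [3] satisfied it using reflective oracles. The second, that the agent is "sensible off-policy", was conjectured to hold outside exotic classes. Meulemans et al. [4] gave a counterexample to convergence for a suitably chosen Solomonoff prior. Kim and Lee [5] obtained asymptotic $\varepsilon$-optimality by adding exploration at a constant rate.

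These results leave two natural repairs open: choose a better reflective prior, or let the exploration rate decrease to zero. We determine how far these repairs go. For geometric discounting, fixed lookahead $m$ and a grain of truth, our contributions are:

- **No reflective prior works.** For each one there is a deterministic finite-state environment in which greedy Self-AIXI almost surely keeps a positive average gap to AIXI.
- **No time-based schedule of uniform exploration works.** For every reflective prior and every computable nonincreasing schedule, convergence in expectation fails in some environment.
- **Exploration trades exactly against planning on time average.** If such a schedule $\tau_t$ is positive and $k$ is the largest integer with $\sum_t\tau_t^k=\infty$, the worst-case long-run gap is $\gamma^{k+m}$, for every reflective prior.
- **A non-reflective prior can work.** One added policy gives any full-support policy mixture a grain of truth and a summable gap, for the one-step greedy agent with suitable tie-breaking.

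## 2 Background

### 2.1 General Reinforcement Learning

The action set $\mathcal A$ is finite, has size $A$, and contains $0$ and $1$. The percept set $\mathcal E$ is finite. Each percept $e$ carries a reward $r(e)\in[0,1]$, and there are percepts $e^0,e^1$ with rewards $0,1$. A history is $h_{<t}=a_1e_1\dots a_{t-1}e_{t-1}$, of length $|h_{<t}|=t-1$. We write $h'\succeq h$ when $h'$ extends $h$.

A policy $\pi(a|h)$ and an environment $\nu(e|ha)$ are proper conditional distributions. Together they induce a measure $\nu^\pi$ with expectation $\mathbb E^\pi_\nu$. We write $\nu(h)$ for the product of the percept probabilities along $h$, and $\pi(h)$ for the product of the action probabilities. For $h'\succeq h$, the products over the new steps are $\nu(h'|h)$ and $\pi(h'|h)$. The discount $\gamma\in(0,1)$ is fixed and computable.

**Definition 1** (Values). *The value of $\pi$ in $\nu$ is*
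$$V^\pi_\nu(h_{<t}):=(1-\gamma)\,\mathbb E^\pi_\nu\Big[\sum_{i\ge0}\gamma^i r(e_{t+i})\,\Big|\,h_{<t}\Big]\in[0,1].$$
*The action value $Q^\pi_\nu(h,a)$ is the same quantity with the first action set to $a$. The suprema over $\pi$ are $V^*_\nu$ and $Q^*_\nu$.*

### 2.2 Universal Artificial Intelligence

Let $\mathcal M$ and $\mathcal P$ be countable classes of environments and policies, with positive priors $w$ and $\omega$. Their mixtures are
$$\xi(h):=\sum_{\nu\in\mathcal M}w(\nu)\nu(h),\qquad \zeta(h):=\sum_{\pi\in\mathcal P}\omega(\pi)\pi(h).$$
Conditionals at null histories are fixed arbitrarily. The mixtures *dominate* their members: $\xi\ge w(\nu)\nu$ and $\zeta\ge\omega(\pi)\pi$. AIXI is a deterministic policy $\pi^*_\xi$ that maximizes $Q^*_\xi$.

The Bellman operators of $\xi$ are
$$(\mathsf Bf)(h,a):=\sum_e\xi(e|ha)\big[(1-\gamma)r(e)+\gamma f(hae)\big],\qquad (\mathsf Tf)(h):=\max_a(\mathsf Bf)(h,a).$$
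The operator $\mathsf T$ is a monotone $\gamma$-contraction with fixed point $V^*_\xi$.

## 3 Self-prediction with Lookahead and Exploration

A *schedule* is a computable nonincreasing sequence $\tau_t\in[0,1]$.

**Definition 2** (Self-AIXI). *Fix a lookahead $m\ge1$ and a schedule. Let*
$$\hat Q:=\mathsf B\mathsf T^{m-1}V^\zeta_\xi ,$$
*and call an action greedy at $h$ if it maximizes $\hat Q(h,\cdot)$. At time $t$, the policy $\pi_S$ acts uniformly at random with probability $\tau_t$, and otherwise takes a greedy action. Ties may be broken at random. Its gap to AIXI is*
$$\Delta(h):=V^*_\xi(h)-V^{\pi_S}_\xi(h),\qquad \Delta_t:=\Delta(h_{<t}),\qquad \bar\Delta_n:=\frac1n\sum_{t\le n}\Delta_t .$$

Thus $\hat Q(h,a)$ is the value of taking $a$, then $m-1$ optimized actions, and then following $\zeta$. The agent of [1] has $m=1$ and $\tau\equiv0$. The conclusion of [1, Theorem 18] is that $\mathbb E^{\pi_S}_\mu\Delta_t\to0$ for all $\mu\in\mathcal M$. The gap $\Delta_t$ is also the agent's deficit in Legg–Hutter intelligence [1, Corollary 19].

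**Remark 3** (Two versions of the action value). *We use the Bellman form, in which $\zeta$ is updated on the action being evaluated. Equation (3) of [1] omits this update. Appendix B shows that our result for the original greedy agent holds for that version too.*

We need two standard facts.

**Lemma 4** (Policy improvement). *We have $V^\zeta_\xi\le\mathsf TV^\zeta_\xi\le\mathsf T^2V^\zeta_\xi\le\cdots$, and at every history*
$$V^{\pi_S}_\xi(h_{<t})\ \ge\ \mathsf T^mV^\zeta_\xi(h_{<t})-\frac{\tau_t}{1-\gamma}.$$

**Lemma 5** (Merging). *Let $\mu\in\mathcal M$ and $\pi_S\in\mathcal P$. Then $\mu^{\pi_S}$-almost surely, $V^\zeta_\xi$, $V^{\pi_S}_\xi$ and $V^{\pi_S}_\mu$ differ by $o(1)$ at $h_{<t}$. The corresponding action values differ by $o(1)$ at $(h_{<t},a_t)$.*

*Proof.* The Blackwell–Dubins theorem [6] states that if $P\ll P'$, their conditional laws of the future merge in total variation $P$-almost surely. Apply it to the sequence $a_1,e_1,a_2,\dots$, with $P=\mu^{\pi_S}$ and $P'=\xi^\zeta$ or $\xi^{\pi_S}$. Returns lie in $[0,1]$. □

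### 3.1 Choice of class and prior

**Definition 6** (Reflective pair). *The pair $(\xi,\zeta)$ is reflective if $\mathcal M$ contains every environment, and $\mathcal P$ every policy, whose conditionals are computable from those of $\xi$ and $\zeta$. Here an algorithm may request approximations to the conditionals of $\xi$ and $\zeta$, and must reach any prescribed accuracy whichever valid approximations it receives.*

Such classes contain all computable environments and policies, so both mixtures have full support. The algorithms in the definition can also compute $\hat Q$, by truncating the discounted sum.

The reflective-oracle construction [3, 7] gives reflective pairs. For a reflective oracle $O$, its classes consist of all environments and policies whose conditionals can be estimated to any accuracy using $O$. The mixtures belong to these classes, so anything computable from them does too. Our proofs use only the dominance inequalities, except in Appendix B. They therefore apply to any dominant members of these classes, for any oracle and any reference machine.

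## 4 Theoretical Results

The section is organized as follows.

- Theorem 9: the greedy agent fails under every reflective pair.
- Theorems 10 and 13: matching upper and lower bounds on the average gap with exploration.
- Theorem 14: no reflective pair and no schedule give convergence in expectation.
- Theorem 15: without reflectivity, the gap can be summable.

Proofs omitted here are given in Appendix A.

### 4.1 The greedy agent

Since the prior is arbitrary, we cannot give any hypothesis a large weight. A small bias in $\hat Q$ matters only when two actions are nearly tied. Our first lemma shows that a reflective prior is forced to create such ties.

**Lemma 7** (Low values force near-ties). *Let $(\xi,\zeta)$ be reflective and fix $t_0$. There is $c>0$ with the following property. Suppose $t\ge t_0$, all actions in $h=h_{<t}$ from time $t_0$ on were greedy, and $\max_b\hat Q(h,b)<c$. Then*
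$$\hat Q(h,a)\ \ge\ \max_b\hat Q(h,b)-1/t\qquad\text{for all }a .$$

*Proof.* Set $\phi(h_{<t},a):=0$ for $t<t_0$, and otherwise
$$\phi(h_{<t},a):=\min\Big\{1,\ t\big(\max_b\hat Q(h_{<t},b)-\hat Q(h_{<t},a)\big)\Big\}.$$
Let $\nu$ return $e^1$ with probability $\phi(h,a)$, and otherwise sample from $\xi(\cdot|ha)$. By reflectivity, $\nu\in\mathcal M$.

Greedy actions have $\phi=0$, so $\nu(h)=\xi(h)$ on the histories in the statement. If the conclusion fails for $a$, then $\phi(h,a)=1$, and dominance gives $\xi(e^1|ha)\ge w(\nu)$. Hence $\hat Q(h,a)\ge(1-\gamma)w(\nu)$. This is a contradiction for $c:=(1-\gamma)w(\nu)$. □

The second lemma supplies the bias.

**Lemma 8** (An abandoned action is undervalued). *Let $(\xi,\zeta)$ be reflective. For all positive integers $N,s$ there is $\delta>0$ with the following property. If $t\ge s$ is a multiple of $N$, and $h=h_{<t}$ has no action $1$ at any multiple of $N$ in $[s,t)$, then*
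$$Q^*_\xi(h,1)\ \ge\ \hat Q(h,1)+\delta .$$

It remains to find an environment in which values are low and the agent abandons an action.

**Theorem 9** (Greedy Self-AIXI does not converge to AIXI). *Let $(\xi,\zeta)$ be reflective, let $\pi_S\in\mathcal P$, and let $\tau_t=0$ for all $t\ge t_0$. There is a deterministic finite-state $\mu\in\mathcal M$ with*
$$\liminf_{n\to\infty}\bar\Delta_n>0\qquad\mu^{\pi_S}\text{-almost surely}.$$

*Proof.* Take $c$ from Lemma 7 and an integer $d\ge1$ with $\gamma^d<c$. For $N>d$, call the positive multiples of $N$ *decision times*. The environment $\mu_N$ returns $e^1$ exactly $d$ steps after each decision time at which the action was $0$. All its other percepts are $e^0$. At a decision time, every policy $\pi$ satisfies
$$(1-\gamma)\gamma^d\le Q^\pi_{\mu_N}(h,0)\le\gamma^d,\qquad Q^\pi_{\mu_N}(h,a)\le\gamma^{d+N}\quad(a\ne0).\tag{1}$$

Mix the uniformly random environment, with weight $1/2$, and the $\mu_N$, with weights $\frac{d+1}{2N(N+1)}$. The result has computable conditionals. So there is $c_1\in(0,1]$ with $\xi\ge c_1N^{-2}\mu_N$ for all $N>d$. Fix $N$ so large that
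$$\theta:=c_1N^{-2}(1-\gamma)\gamma^d>\gamma^{d+N},$$
and let $\mu:=\mu_N$. For $\mu$-consistent histories $h'\succeq h$ we have $\xi(h'|h)\ge\xi(h')\ge c_1N^{-2}$. Consequently, at decision times,
$$\hat Q(h_{<t},0)\ge\theta .\tag{2}$$

For $t\ge t_0$, Lemma 4 gives $Q^\zeta_\xi\le\hat Q\le Q^{\pi_S}_\xi$. By Lemma 5, almost surely,
$$\max_b\hat Q(h_{<t},b)=\hat Q(h_{<t},a_t)=Q^{\pi_S}_\mu(h_{<t},a_t)+o(1).\tag{3}$$
Equations (1)–(3) show that at all decision times from some random $s$ on, $a_t=0$ and $\max_b\hat Q(h_{<t},b)<c$. At these times,
$$V^*_\xi(h_{<t})\ \overset{(a)}{\ge}\ \hat Q(h_{<t},1)+\delta\ \overset{(b)}{\ge}\ \hat Q(h_{<t},0)+\delta-\tfrac1t\ \overset{(c)}{\ge}\ V^{\pi_S}_\xi(h_{<t})+\delta-o(1).$$
Step (a) is Lemma 8, with $\delta=\delta(N,s)$, and step (b) is Lemma 7. Step (c) uses (3), Lemma 5, and the inequality $V^{\pi_S}_\mu(h_{<t})\le Q^{\pi_S}_\mu(h_{<t},0)$, which follows from (1) and the choice of $N$. Since $\Delta\ge0$ everywhere, $\liminf_n\bar\Delta_n\ge\delta/N$. □

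By Fatou's lemma, $\mathbb E^{\pi_S}_\mu\Delta_t\not\to0$. Hence there is no reflective pair with a grain of truth for which both the off-policy conjecture of [1] and the convergence derived from it hold.

### 4.2 The exact worth of exploration

Define the *depth* of a schedule as
$$k(\tau):=\sup\Big\{k\in\mathbb Z_{\ge0}:\ \sum_t\tau_t^k=\infty\Big\},\qquad 0^0:=1 .$$
For $\tau_t=t^{-\beta}$ with $\beta>0$, the depth is $\lfloor1/\beta\rfloor$. The geometric schedule used in the experiments of [1] has depth $0$. Our upper bound does not need reflectivity.

**Theorem 10** (Upper bound). *Let $\pi_S\in\mathcal P$, $\mu\in\mathcal M$ and $\tau_t\to0$.*

1. *We have $\liminf_n\bar\Delta_n\le\gamma^{k(\tau)+m}$ $\mu^{\pi_S}$-almost surely, where $\gamma^\infty:=0$.*
2. *If $\inf_t t\tau_t^k>0$ for an integer $k\ge0$, then $\limsup_n\bar\Delta_n\le\gamma^{k+m}$ $\mu^{\pi_S}$-almost surely.*
3. *If $\tau_t=\exp(-\sqrt{\lambda\ln t})$ with $\lambda:=\ln(1/\gamma)$, then $\mathbb E^{\pi_S}_\mu\bar\Delta_n\le\exp\big(-(1-o(1))\sqrt{\lambda\ln n}\big)$.*

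For the lower bound we use a *chain environment*, with integer parameters $L\ge1$ and $N\ge2$ and a decidable set $S$ of entry times. The *level* of $h_{<t}$ is the largest $j\ge1$ such that $t-j\in S$ and $a_{t-j}=\dots=a_{t-1}=1$. It is $0$ if no such $j$ exists. The percept is $e^1$ in the following two cases, and $e^0$ otherwise:

- a *prize*, when action $1$ is taken at level at least $L$;
- a *wage*, on every $N$th use of action $0$.

At any time in $S$, playing $1$ forever has value at least $\gamma^L$. Playing $0$ forever has value
$$u(h):=\frac{(1-\gamma)\gamma^{N-1-z}}{1-\gamma^N},$$
where $z\in\{0,\dots,N-1\}$ is the number of zeros in $h$ modulo $N$. Over $N$ successive uses of action $0$, the values of $u$ sum to $1$. Future wages are always worth at most $u(h)$, and at most $\gamma u(h)$ if the next action is nonzero.

The next lemma lets us make the environment model accurate for all action sequences at once.

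**Lemma 11** (Locking the environment model). *Let $\mu\in\mathcal M$ be deterministic and $\varepsilon\in(0,1)$. There is a $\mu$-consistent history $g$ such that, at every $\mu$-consistent $h\succeq g$, the values and action values of every policy in $\xi$ and in $\mu$ differ by at most $\varepsilon$.*

*Proof.* On $\mu$-consistent histories, $1/\xi\le1/w(\mu)$. Choose $g$ at which $1/\xi$ is at least $1-\varepsilon$ times its supremum over these histories. For consistent $h'\succeq h\succeq g$,
$$\xi(h'|h)\ge\xi(h')/\xi(g)\ge1-\varepsilon.$$
So $\xi^\pi(\cdot|h)\ge(1-\varepsilon)\mu^\pi(\cdot|h)$ for every $\pi$, and their total variation distance is at most $\varepsilon$. □

An agent that knows the chain can still doubt that it would collect the prize. With $L=k+m$, its lookahead first reaches the prize from level $k+1$. An agent that prefers wages needs $k+1$ consecutive exploratory steps to get there.

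**Lemma 12** (Persistent self-doubt). *Let $(\xi,\zeta)$ be reflective, $0<\tau_t\to0$, and $\sum_{t\in S}\tau_t^{k+1}<\infty$. Let $\mu$ be the chain with $L=k+m$. There is an event of positive $\mu^{\pi_S}$-probability on which $0$ is eventually the only greedy action, and*
$$\Delta_t\ \ge\ \gamma^{k+m}-u(h_{<t})-1/N\qquad\text{for all large }t\in S .$$
*On this event, the same bound holds for the true value difference $V^{\pi^*_\xi}_\mu(h_{<t})-V^{\pi_S}_\mu(h_{<t})$.*

**Theorem 13** (Exploration depth equals planning depth). *Let $(\xi,\zeta)$ be reflective, $\pi_S\in\mathcal P$ and $0<\tau_t\to0$. Then*
$$\sup_{\mu\in\mathcal M}\ \operatorname*{ess\,sup}_{\mu^{\pi_S}}\ \liminf_{n\to\infty}\bar\Delta_n\ =\ \gamma^{k(\tau)+m}.$$
*The supremum is unchanged if $\mu$ ranges only over deterministic finite-state environments.*

*Proof.* Theorem 10 gives the upper bound and settles the case $k(\tau)=\infty$. Otherwise apply Lemma 12 with $k=k(\tau)$ and $S$ the set of all times. This chain is finite-state.

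Since $\tau_t\to0$, exploratory steps almost surely have density zero. On the event of the lemma, action $0$ therefore has density one, and the time average of $u(h_{<t})$ tends to $1/N$. Thus $\liminf_n\bar\Delta_n\ge\gamma^{k+m}-2/N$ with positive probability. Let $N\to\infty$. □

### 4.3 Convergence in expectation

We now return to the criterion of [1].

**Theorem 14** (Main Theorem: no reflective prior and no schedule suffice). *Let $(\xi,\zeta)$ be reflective and $\pi_S\in\mathcal P$, with any lookahead and any schedule.*

1. *There is a deterministic computable $\mu\in\mathcal M$ with $\limsup_t\mathbb E^{\pi_S}_\mu\Delta_t>0$.*
2. *There is a deterministic finite-state $\mu\in\mathcal M$ for which $\mathbb E^{\pi_S}_\mu\bar\Delta_n$ is not $O(n^{-\alpha})$ for any $\alpha>0$.*

*Proof.* If the schedule reaches zero, both claims follow from Theorem 9 and Fatou's lemma. Assume that it stays positive.

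We first bound the cost of exploring. Let $\mu_0$ answer action $0$ with $e^1$ and all other actions with $e^0$. Take $g$ from Lemma 11 with $\varepsilon=(1-\gamma)/4$. At consistent histories $h\succeq g$,
$$V^*_\xi(h)-Q^*_\xi(h,1)\ge(1-\varepsilon)-(\gamma+\varepsilon)=(1-\gamma)/2 .$$
The agent reaches $g$ with positive probability, and takes action $1$ at time $t$ with probability at least $\tau_t/A$. So for some $c_0>0$ and all large $t$,
$$\mathbb E^{\pi_S}_{\mu_0}\Delta_t\ge c_0\tau_t .\tag{4}$$

*Claim 1.* If $\tau_t\not\to0$, use (4). Otherwise fix $N$ with $2/N<\gamma^m$. Compute times $s_i$ with $\tau_{s_i}<2^{-i}$ and $s_{i+1}\ge s_i+N$, and let $S$ be the union of the blocks $[s_i,s_i+N)$. Then $\sum_{t\in S}\tau_t<\infty$, so Lemma 12 applies with $k=0$.

By Borel–Cantelli, only finitely many steps in $S$ are exploratory. On the event of the lemma, every late block thus consists of $N$ zeros, and the average of $\Delta_t$ over it is at least $\gamma^m-2/N$. Apply Fatou's lemma to the block averages.

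*Claim 2.* If $k(\tau)<\infty$, then $\tau_t\to0$, and Theorem 13 with Fatou's lemma gives a positive lower limit. If $k(\tau)=\infty$, then $\tau_n$ is not $O(n^{-\alpha})$ for any $\alpha>0$. By (4) and monotonicity, $\mathbb E^{\pi_S}_{\mu_0}\bar\Delta_n\ge c_0\tau_n/2$ for large $n$. □

### 4.4 Convergence without reflectivity

The lower bounds use hypotheses that copy the agent's mixtures and edit them where the edit will not be refuted. A grain of truth alone does not require such hypotheses.

**Theorem 15** (One added policy suffices). *Let $m=1$ and $\tau\equiv0$. Let $\xi$ be any environment mixture, $\zeta_0$ any full-support mixture over a class $\mathcal P_0$, and $p\in(0,1)$. There is a deterministic policy $\sigma$ that is greedy at every history for the mixture $\zeta:=p\sigma+(1-p)\zeta_0$. Taking $\pi_S=\sigma$, which lies in $\mathcal P:=\mathcal P_0\cup\{\sigma\}$, gives*
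$$\sum_{t=1}^\infty\mathbb E^{\pi_S}_\mu\Delta_t\ \le\ \frac{1-p}{p\,(1-\gamma)^2\,w(\mu)}\qquad\text{for all }\mu\in\mathcal M .$$

The gap then tends to zero both in expectation and almost surely, with no off-policy assumption. The class $\mathcal P_0$ may contain all computable policies. However, $\sigma$ is built by backward induction in $\xi$, so the construction moves the planning into the prior.

## 5 Related work

### 5.1 Self-predictive universal agents

The closest results are those of Meulemans et al. [4, Theorem 5.33] and Kim and Lee [5, Section 5]. The idea that a pessimistic self-model can trap a finite-lookahead agent is from [4]. Theorem 9 removes the freedom to choose the prior, and Lemma 7 is the step that makes this possible.

The proof of Theorem 10 follows the method of [5]: unroll the gap and change measure using the exploration probabilities. We add an entropy bound to handle vanishing rates. Theorem 13 shows that the resulting bound is exact, and Theorem 14 shows that the $\varepsilon$ in the pointwise guarantee of [5] cannot be removed by a decaying schedule under a reflective prior.

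| Result | Prior | Exploration | Conclusion |
|---|---|---|---|
| [1] | off-policy condition assumed | none | gap vanishes in expectation |
| [4] | a chosen Solomonoff prior | none | convergence fails |
| [5] | any with a grain of truth | constant | asymptotically $\varepsilon$-optimal |
| Theorem 14 | every reflective pair | any schedule | convergence in expectation fails |
| Theorem 13 | every reflective pair | positive, vanishing | worst average gap $\gamma^{k(\tau)+m}$ |

Table 1: Results on convergence of Self-AIXI. The last two rows assume $\pi_S\in\mathcal P$, as does [1].

### 5.2 Universal Artificial Intelligence

Orseau [8] showed that AIXI can stop exploring, and Leike and Hutter [9] constructed universal priors that make it behave badly. Our gap is measured against AIXI with the same prior, so it is a loss in addition to those failures.

Choosing a history after which beliefs can barely change, as in Lemmas 11 and 12, is a Bayesian form of the locking sequences of Blum and Blum [10]. Editing a universal predictor on selected symbols follows Lattimore et al. [11]. Kusum [12] shows that reflective mixtures learn partial constraints on the next symbol.

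### 5.3 Beliefs off the path of play

False beliefs that survive because they are never tested underlie self-confirming equilibrium. Fudenberg and Levine [13] showed that their survival can depend on the number of deviations needed to test them. Chain environments are a standard hard case for undirected exploration [14], where the difficulty is discovering the reward. In Lemma 12 the agent already knows the reward, and its error concerns its own behavior.

## 6 Discussion, Future Work and Limitations

**Size of the failure.** The gap in Theorem 9 occurs with probability one, but it depends on the prior and may be tiny. It is a gap in Bayesian value: in that environment the agent eventually acts optimally. The gap in Theorem 13 does not depend on the prior and is also a loss of true reward, but its probability may be tiny.

**Scope.** We assume geometric discounting, fixed lookahead, and uniform exploration at a rate that depends only on time. The lower bounds do not cover exploration guided by the posterior, or lookahead that grows with time. Apart from Theorem 9, the results are proved only for the Bellman form of the action value.

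**Future work.** The best rate for the expected average gap is slower than every polynomial, and at least as fast as $\exp(-(1-o(1))\sqrt{\lambda\ln n})$. We do not know whether the latter is optimal for every reflective pair.

## 7 Conclusion

Reflective priors let Self-AIXI include itself among its hypotheses. They also admit hypotheses that agree with its beliefs along its own path and distort them elsewhere. As a result, no choice of reflective prior or time-based uniform exploration schedule gives convergence to AIXI in expectation. On time average, exploring at rate $t^{-1/k}$ improves the worst-case guarantee by exactly as much as $k$ further steps of planning.

## References

[1] E. Catt, J. Grau-Moya, M. Hutter, M. Aitchison, T. Genewein, G. Delétang, K. Li Wenliang, J. Veness. Self-predictive universal AI. *NeurIPS*, 2023.

[2] M. Hutter. *Universal Artificial Intelligence*. Springer, 2005.

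[3] C. Wyeth, M. Hutter, J. Leike, J. Taylor. Limit-computable grains of truth for arbitrary computable extensive-form (un)known games. arXiv:2508.16245, 2025.

[4] A. Meulemans, R. Nasser, et al. Embedded universal predictive intelligence: a coherent framework for multi-agent learning. arXiv:2511.22226, 2025.

[5] Y. Kim, J. Lee. A model-free universal AI. arXiv:2602.23242, 2026.

[6] D. Blackwell, L. Dubins. Merging of opinions with increasing information. *Annals of Mathematical Statistics*, 1962.

[7] J. Leike, J. Taylor, B. Fallenstein. A formal solution to the grain of truth problem. *UAI*, 2016.

[8] L. Orseau. Optimality issues of universal greedy agents with static priors. *ALT*, 2010.

[9] J. Leike, M. Hutter. Bad universal priors and notions of optimality. *COLT*, 2015.

[10] L. Blum, M. Blum. Toward a mathematical theory of inductive inference. *Information and Control*, 1975.

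[11] T. Lattimore, M. Hutter, V. Gavane. Universal prediction of selected bits. *ALT*, 2011.

[12] D. Kusum. Solomonoff induction with reflective oracles. arXiv:2611.14454, 2026.

[13] D. Fudenberg, D. K. Levine. Superstition and rational learning. *American Economic Review*, 2006.

[14] M. Strens. A Bayesian framework for reinforcement learning. *ICML*, 2000.

## A Proofs

**Proof of Lemma 4** (Policy improvement). The value $V^\zeta_\xi(h)$ is an average of $\mathsf BV^\zeta_\xi(h,\cdot)$, so $V^\zeta_\xi\le\mathsf TV^\zeta_\xi$. Monotonicity of $\mathsf T$ gives the chain of inequalities.

Put $W:=\mathsf T^mV^\zeta_\xi=\max_a\hat Q(\cdot,a)$. Then $\mathsf BW\ge\hat Q$, so at $h=h_{<t}$,
$$\sum_a\pi_S(a|h)\,\mathsf BW(h,a)\ge(1-\tau_t)W(h)\ge W(h)-\tau_t .$$
Subtracting the Bellman equation of $\pi_S$ gives
$$(W-V^{\pi_S}_\xi)(h)\le\tau_t+\gamma\,\mathbb E^{\pi_S}_\xi\big[(W-V^{\pi_S}_\xi)(h_{<t+1})\,\big|\,h\big].$$
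Iterate, using that $\tau_t$ is nonincreasing. □

**Proof of Lemma 8** (An abandoned action is undervalued). Call the first action $1$ at a multiple of $N$ in $[s,\infty)$ the *trigger*. Define two hypotheses:

- The environment $\nu$ copies $\xi$ before the trigger. From the trigger on, it answers action $0$ with $e^1$ and every other action with $e^0$.
- The policy $\pi$ copies $\zeta$ up to and including the trigger, and is uniform afterwards.

By reflectivity, $p:=w(\nu)$ and $q:=\omega(\pi)$ are positive.

Let $h=h_{<t}$ be as in the statement, so that action $1$ at $h$ is the trigger. Up to that point, $\nu$ and $\pi$ have the same likelihoods as $\xi$ and $\zeta$. Dominance therefore gives two bounds. Every $\nu$-consistent extension $g$ of $h$ that starts with action $1$ has $\xi(g|h)\ge p$. Any $j$ actions following the trigger have $\zeta$-probability at least $qA^{-j}$.

Put $\varepsilon:=(1-\gamma)/6$ and choose $H\ge1$ with $\gamma^H\le\varepsilon$. Call such an extension $g$ *settled* if, for each of the two action sequences $0^H$ and $1$ played from $g$, the mixture $\xi$ gives the answers of $\nu$ probability at least $1-\varepsilon$. At a settled $g$,
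$$V^*_\xi(g)-Q^*_\xi(g,1)\ge(1-2\varepsilon)-(\varepsilon+\gamma)=(1-\gamma)/2 .\tag{5}$$

Write $\hat Q(h,1)=Q^\rho_\xi(h,1)$, where $\rho$ takes $m-1$ deterministic actions after the trigger and then follows $\zeta$. Start from the $\nu$-consistent history reached after the trigger and those $m-1$ actions. While the current history is not settled, extend it by an offending action sequence and the answers of $\nu$.

Each extension multiplies $\xi(\cdot|h)$ by less than $1-\varepsilon$, and this probability stays at least $p$. So we reach a settled $g$ with
$$1\le|g|-|h|\le D:=m+H\lceil\varepsilon^{-1}\ln(1/p)\rceil .$$
Under $\xi$ and $\rho$, the probability of reaching $g$ from the trigger and then playing $1$ is at least $pqA^{-D}$.

Unrolling the Bellman equations gives
$$Q^*_\xi(h,1)-Q^\rho_\xi(h,1)=\mathbb E^\rho_\xi\Big[\sum_{j\ge1}\gamma^j\big(V^*_\xi(h_{<t+j})-Q^*_\xi(h_{<t+j},a_{t+j})\big)\,\Big|\,h,\ a_t=1\Big].$$
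Every term is nonnegative. Keeping only the contribution of $(g,1)$ and using (5) proves the lemma with $\delta:=pq(\gamma/A)^D(1-\gamma)/2$. □

**Proof of Theorem 10** (Upper bound). Write $\mathbb E$ for $\mathbb E^{\pi_S}_\xi$, and put
$$\Lambda:=\ln\frac1{\omega(\pi_S)},\qquad \operatorname{err}(h):=|V^{\pi_S}_\xi(h)-V^\zeta_\xi(h)| .$$

*Total prediction error.* Let $\kappa_t:=\mathbb E\,\mathrm{KL}\big(\pi_S(\cdot|h_{<t})\,\|\,\zeta(\cdot|h_{<t})\big)$. The chain rule and dominance give $\sum_t\kappa_t\le\Lambda$. Let $D_{t,i}$ be the total variation distance between $\xi^{\pi_S}$ and $\xi^\zeta$ on steps $t,\dots,t+i$, given $h_{<t}$. Then
$$\operatorname{err}(h_{<t})\le(1-\gamma)\sum_{i\ge0}\gamma^iD_{t,i},\qquad \mathbb ED_{t,i}^2\le\tfrac12(\kappa_t+\dots+\kappa_{t+i}),$$
the latter by Pinsker's inequality. Jensen's inequality yields
$$\sum_t\mathbb E\operatorname{err}(h_{<t})^2\le\frac\Lambda2(1-\gamma)\sum_{i\ge0}(i+1)\gamma^i=\frac{\Lambda}{2(1-\gamma)} .\tag{6}$$

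*Unrolling along AIXI.* Let $h=h_{<t}$ and $a^*=\pi^*_\xi(h)$. Lemma 4 and $\mathsf T^mV^\zeta_\xi(h)\ge\mathsf BV^\zeta_\xi(h,a^*)$ give
$$\Delta(h)\le\frac{\tau_t}{1-\gamma}+\gamma\sum_e\xi(e|ha^*)\,(\Delta+\operatorname{err})(ha^*e).$$
Lemma 4 and the contraction property also give $\Delta(h)\le\gamma^m+\tau_t/(1-\gamma)$. Fix an integer $k\ge0$. Applying the first inequality $k$ times and then the second, we obtain
$$\Delta_t\le\gamma^{k+m}+\frac{\tau_t}{(1-\gamma)^2}+Y_t,\qquad Y_t:=\sum_{j=1}^k\gamma^j\,\mathbb E^{\pi^*_\xi}_\xi[\operatorname{err}(h_{<t+j})\,|\,h_{<t}].\tag{7}$$

*Change of measure.* Put $b_t:=(\tau_{t+k}/A)^k$. A continuation of $h_{<t}$ by at most $k$ steps is at least $b_t$ times as likely under $\pi_S$ as under $\pi^*_\xi$. By Cauchy–Schwarz,
$$b_tY_t^2\le\frac1{1-\gamma}\sum_{j=1}^k\gamma^j\,\mathbb E[\operatorname{err}(h_{<t+j})^2\,|\,h_{<t}].$$
Together with (6), this gives
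$$\mathbb E\sum_tb_tY_t^2\le C:=\frac{\Lambda}{2(1-\gamma)^3}.\tag{8}$$
By dominance, $\sum_tb_tY_t^2<\infty$ $\mu^{\pi_S}$-almost surely.

*Claim 1.* For any finite $k\le k(\tau)$, the sequence $b_t$ is nonincreasing and not summable. Suppose $\sum_{t\le n}Y_t^2\ge cn-c'$ for all $n$, with $c>0$ and $c'\ge0$. Summation by parts gives
$$\sum_{t\le n}b_tY_t^2\ge c\sum_{t\le n}b_t-c'b_1\to\infty,$$
a contradiction. So the averages of $Y_t^2$, and hence of $Y_t$, have lower limit zero. Now use (7).

*Claim 2.* Here $\inf_ttb_t>0$, so $\sum_tY_t^2/t<\infty$. By Kronecker's lemma the averages of $Y_t^2$ tend to zero. Use (7) again.

*Claim 3.* By (7), (8) and Cauchy–Schwarz, for every $k$,
$$w(\mu)\,\mathbb E^{\pi_S}_\mu\bar\Delta_n\le\gamma^{k+m}+\frac{1}{(1-\gamma)^2n}\sum_{t\le n}\tau_t+\sqrt{\frac{C}{nb_n}} .$$
Fix $\eta\in(0,1)$ and take $k=\lfloor(1-\eta)\sqrt{\ln n/\lambda}\rfloor$. Then
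$$\gamma^k=O\big(e^{-(1-\eta)\sqrt{\lambda\ln n}}\big),\qquad \frac1n\sum_{t\le n}\tau_t\le n^{-\eta}+e^{-\sqrt{(1-\eta)\lambda\ln n}},\qquad nb_n=n^{\eta-o(1)} .$$
Since $\eta$ is arbitrary, the claim follows. □

**Proof of Lemma 12** (Persistent self-doubt). All histories in this proof are $\mu$-consistent. Put $\varepsilon:=\frac17(1-\gamma)\min_hu(h)$, so that $2\varepsilon<1/N$. Choose $H\ge1$ and then $t_1$ with
$$\gamma^H\le\varepsilon,\qquad H\tau_{t_1}\le\varepsilon,\qquad \tau_{t_1}+\sum_{t\in S,\,t\ge t_1}\tau_t^{k+1}\le\tfrac12 .$$
Take $g_1$ from Lemma 11, extended if necessary to length at least $t_1$. Call a history *primed* if its length is at least $|g_1|$ and its level is at least $L$. Call an extension of $g_1$ *modest* if each of its primed proper prefixes is followed by action $0$. A modest history contains no prize after $g_1$.

*Step 1: nonzero actions look bad.* Let $\tilde\zeta$ play $0$ at primed histories and copy $\zeta$ elsewhere. By reflectivity, $\tilde\zeta\in\mathcal P$. On modest histories, the ratio $\tilde\zeta(h)/\zeta(h)$ is positive, nondecreasing under extension, and at most $1/\omega(\tilde\zeta)$. Choose a modest $g_2$ at which it is at least $1-\varepsilon$ times its supremum. Then
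$$\zeta(h'|h)\ge(1-\varepsilon)\tilde\zeta(h'|h)\qquad\text{for all modest }h'\succeq h\succeq g_2 .$$
From such an $h$, the policy $\tilde\zeta$ generates only modest histories. So in $\mu$, the policy $\zeta$ ever collects a further prize with probability at most $\varepsilon$.

Now let $h\succeq g_2$ be modest, with level at most $k$. The level rises by at most one per step, so the next $m$ actions are all taken at levels below $L$. Whatever they are, they collect no prize and leave the history modest. Consider the policy that attains $\hat Q(h,a)$, where $a\ne0$. In $\mu$ it earns at most $\gamma u(h)$ in wages and at most $\varepsilon$ in expected prizes. By Lemma 11,
$$\hat Q(h,a)\le\gamma u(h)+2\varepsilon\qquad(a\ne0).\tag{9}$$

*Step 2: action $0$ looks good.* Let $\pi_0$ play $0$ at primed histories. Elsewhere it acts uniformly with probability $\tau_t$, and otherwise plays $0$. This policy is computable. On modest extensions of $g_2$, the ratio $F:=\pi_0/\zeta$ is therefore bounded, and it is positive because $\tau_t>0$. Let $F^*$ be its supremum over these histories, and put
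$$Z(h):=F^*/F(h)-1\ge0.$$
Choose a modest $g_3\succeq g_2$ with $Z(g_3)\le\varepsilon/4$.

Suppose $h\succeq g_3$ is modest and $Z(h)\le\varepsilon$. Let $h'$ extend $h$ by $H$ zeros. Then
$$\zeta(h'|h)=\pi_0(h'|h)\frac{F(h)}{F(h')}\ge\frac{1-\varepsilon}{1+\varepsilon}\ge1-2\varepsilon .$$
Fixing the first of these zeros can only raise the probability. Hence $Q^\zeta_\mu(h,0)\ge u(h)-\gamma^H-2\varepsilon$, and Lemmas 4 and 11 give
$$\hat Q(h,0)\ge Q^\zeta_\xi(h,0)\ge u(h)-4\varepsilon .\tag{10}$$
Since $(1-\gamma)u(h)\ge7\varepsilon$, action $0$ is the only greedy action wherever both (9) and (10) apply. At those histories, $\pi_S(\cdot|h)=\pi_0(\cdot|h)$.

*Step 3: these conditions persist.* Let $G$ be the set of infinite continuations of $g_3$ that stay modest and satisfy:

- the first new action is $0$;
- $Z\le\varepsilon$ from $g_3$ on;
- no $t\in S$ with $t>|g_3|$ has $a_t,\dots,a_{t+k}$ all nonzero.

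Under $\mu^{\pi_0}(\cdot|g_3)$, histories stay modest and $Z$ is a nonnegative supermartingale. By the maximal inequality, the second condition fails with probability at most $1/4$. By the choice of $t_1$, the other two fail with total probability at most $1/2$. So $\mu^{\pi_0}(G|g_3)\ge1/4$.

Along every path in $G$, the level is at most $k$ after the first new action. By Step 2, $\pi_S$ and $\pi_0$ have the same conditionals from that point on. The agent produces $g_3$ followed by action $0$ with positive probability, since $\tau_t>0$. Hence $\mu^{\pi_S}(G)>0$, and on $G$ action $0$ is eventually the only greedy action.

*Step 4: the gap.* No prize is collected on $G$ after $g_3$. By Lévy's zero–one law, $\mu^{\pi_S}(G|h_{<t})\to1$ almost surely on $G$. Thus $V^{\pi_S}_\mu(h_{<t})\le u(h_{<t})+o(1)$ there. For $t\in S$ we have $V^*_\mu(h_{<t})\ge\gamma^L$. By Lemma 11, both $\Delta_t$ and $V^{\pi^*_\xi}_\mu(h_{<t})-V^{\pi_S}_\mu(h_{<t})$ are at least
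$$\gamma^L-u(h_{<t})-2\varepsilon-o(1).$$
The lemma follows from $2\varepsilon<1/N$. □

**Proof of Theorem 15** (One added policy suffices). All values are taken in $\xi$, and $V^0,Q^0$ denote those of $\zeta_0$. Put
$$x(h):=\frac{1-p}{p}\zeta_0(h),\qquad x(h,a):=x(h)\zeta_0(a|h),\qquad F^\sigma(h,a):=\frac{Q^\sigma(h,a)+x(h,a)Q^0(h,a)}{1+x(h,a)} .$$
On histories consistent with a deterministic $\sigma$, the number $x(h)$ is the posterior odds of $\zeta_0$ against $\sigma$.

*Construction.* We find $\sigma$ such that at every $h$, with $b:=\sigma(h)$ and $y(h):=x(h)-x(h,b)$,
$$F^\sigma(h,b)\ge\max_aQ^0(h,a),\tag{11}$$
$$Q^\sigma(h,b)\ge\max_aQ^\sigma(h,a)-y(h).\tag{12}$$
First let $\sigma$ equal $\zeta_0$ on histories of length at least $n$, and define it on shorter histories by backward induction, maintaining $V^\sigma\ge V^0$. At $h$, the induction hypothesis gives $Q^\sigma\ge F^\sigma\ge Q^0$ for every action. Let $a^+$ maximize $Q^\sigma(h,\cdot)$, and let $a^\circ$ maximize $Q^0(h,\cdot)$.

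If $a^+$ satisfies (11), choose it; then (12) is immediate. Otherwise choose $a^\circ$. It satisfies (11), so $a^\circ\ne a^+$ and $x(h,a^+)\le y(h)$. Then (12) follows from
$$Q^\sigma(h,a^\circ)\ge Q^0(h,a^\circ)>F^\sigma(h,a^+)\ge Q^\sigma(h,a^+)-x(h,a^+).$$
In both cases $V^\sigma(h)\ge F^\sigma(h,b)\ge V^0(h)$, which continues the induction.

As $n\to\infty$, a subsequence of these policies converges pointwise to a deterministic $\sigma$. Discounting makes the values converge, so (11) and (12) hold in the limit.

*The gap.* Write $\Delta=V^*-V^\sigma$ and $a^*=\pi^*_\xi(h)$. By (12),
$$\Delta(h)\le y(h)+\gamma\sum_e\xi(e|ha^*)\Delta(ha^*e).\tag{13}$$
Since $y\le x$ and $x$ is nonincreasing under extension, iteration gives $\Delta\le x/(1-\gamma)$ everywhere.

If $a^*\ne b$, then $x(ha^*e)=x(h,a^*)\le y(h)$, and (13) gives $\Delta(h)\le y(h)/(1-\gamma)$. If $a^*=b$, then $\Delta(h)=\gamma\sum_e\xi(e|hb)\Delta(hbe)$. Combining the cases,
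$$\mathbb E^\sigma_\xi\Delta_t\le\frac{\mathbb E^\sigma_\xi\,y(h_{<t})}{1-\gamma}+\gamma\,\mathbb E^\sigma_\xi\Delta_{t+1}.$$
Along the path of $\sigma$, the sum $\sum_ty(h_{<t})$ telescopes to at most $(1-p)/p$. Unrolling and summing over $t$ gives
$$\sum_t\mathbb E^\sigma_\xi\Delta_t\le\frac{1-p}{p(1-\gamma)^2}.$$
Dominance gives the stated bound in $\mu$.

*Greediness.* At a history consistent with $\sigma$, we have $Q^\zeta(h,b)=F^\sigma(h,b)$. Any other action refutes $\sigma$, so $Q^\zeta(h,a)=Q^0(h,a)$ for $a\ne b$. By (11), $b$ is greedy.

At all other histories, $\zeta$ has the conditionals of $\zeta_0$. Redefine $\sigma$ there to maximize $Q^0$. This changes neither $\zeta$ nor the values along the path of $\sigma$, and it makes $\sigma$ greedy everywhere. □

## B The Action Value without Updating

Let $m=1$. Equation (3) of [1] uses the action value
$$\hat Q(h,a):=\sum_{\pi\in\mathcal P}\omega(\pi|h)\,Q^\pi_\xi(h,a),$$
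where $\omega(\cdot|h)$ is the posterior. Suppose that the algorithms of Definition 6 may also query this $\hat Q$. This is automatic for the reflective-oracle classes when $\omega$ is a computable probability distribution on the machines. Theorem 9 then remains true. Its proof uses the form of $\hat Q$ in four places.

1. Lemma 7 needs $\hat Q(h,a)\ge(1-\gamma)\xi(e^1|ha)$. This holds for every $Q^\pi_\xi$, hence for their average.
2. Inequality (2) also holds for every $Q^\pi_\xi$.
3. In Lemma 8, the policy $\pi$ that turns uniform after the trigger has posterior weight exactly $q$ at $h$. So
$$Q^*_\xi(h,1)-\hat Q(h,1)\ge q\big(Q^*_\xi(h,1)-Q^\pi_\xi(h,1)\big).$$
The argument with $\rho=\pi$ gives the same $\delta$.
4. For (3), note that
$$|\hat Q(h_{<t},a_t)-Q^\zeta_\xi(h_{<t},a_t)|\le\|\omega(\cdot|h_{<t})-\omega(\cdot|h_{<t+1})\|_1 .$$
Under $\mu^\zeta$, the posterior is the conditional law of a countably valued random variable. By martingale convergence and Scheffé's lemma, it converges in $\ell^1$ almost surely. The same holds under $\mu^{\pi_S}\ll\mu^\zeta$. So the right side tends to zero, and Lemma 5 gives (3). □
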